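# A short proof of the comparison between simple transmission strategies for interference channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two user SISO Gaussian symmetric interference channel (IC) in the weak interference regime. Bae, Lee and Kang compared the symmetric rate of the Etkin–Tse–Wang (ETW) scheme with that of point-to-point (p2p) codes combined with time division. They showed that the p2p scheme is better below an SNR threshold which exceeds 20 dB, and loses less than half a bit below a threshold which exceeds 30 dB. We give one short proof of both statements, with the same thresholds. It uses no differentiation and no division into SNR ranges, and it gives the sharp threshold for every margin $\delta\ge0$. We also give short proofs of two of their results for the $K$ user symmetric IC.

## I. Introduction

Two wireless links which share a medium have two elementary ways to coexist. They can take turns (TDMA), or they can transmit together while each receiver treats interference as noise (IAN). Han and Kobayashi [2] proposed a more elaborate strategy, in which a part of each message is decoded at both receivers. Etkin, Tse and Wang [3] showed that one fixed power split in this strategy comes within one bit of the capacity of the two user Gaussian IC. Baccelli, El Gamal and Tse [4] determined what Gaussian p2p codes achieve without message splitting.

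Bae, Lee and Kang [1] asked whether the ETW scheme improves on the elementary strategies at moderate signal-to-noise ratio (SNR). Their main result [1, Theorems 2 and 3] concerns the symmetric rate of the symmetric channel in the weak interference regime. It says that TDMA beats the ETW scheme below a threshold $P'\ge100$, and is within half a bit of it below a threshold $P''\ge1000$. In related work, Mehanna, Marcos and Jindal [5] optimized the power split, and compared the ETW and TDMA rates numerically at 20 dB and analytically in the high SNR limit. Nam [6] compared time division with capacity bounds under moderate interference. We know of no proof of the threshold theorem other than the one in [1].

The ETW rate is a minimum of two terms. The proof in [1] fixes the SNR and finds the critical points of both terms. It treats three ranges of low SNR separately, checks both ends of the regime, and reduces the problem to the channel at which the two terms are equal. It then differentiates an expression containing a square root with respect to the SNR, and controls the derivative through an auxiliary cubic. This last step is done once for each threshold.

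We take from [1] the curve on which the two terms are equal, and the observation that the decisive channel lies on it. The division of the parameters according to the active term goes back to [3]. Our contribution is to reach the curve without holding the SNR fixed. The SNR is the product of the interference-to-noise ratio (INR) and the signal-to-interference ratio (SIR). An advantage of the first term over TDMA survives a decrease of the INR, and an advantage of the second survives a decrease of the SIR. One of these two moves leads to the curve, where the comparison is a quartic with a single sign change.

Section II proves the two user theorem. It also shows that the strict inequalities stated in [1] for $P\le P'$ and $P\le P''$ each become an equality at exactly one channel, which lies at the threshold. Section III, which is independent of that proof, treats two $K$ user results of [1]. Section IV contains concluding remarks.

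## II. Two user SISO Gaussian symmetric IC

### A. Interference regimes and symmetric rates

The channel is

$$Y_1=\sqrt P X_1+\sqrt{aP}X_2+Z_1,\qquad Y_2=\sqrt{aP}X_1+\sqrt P X_2+Z_2,$$

with unit power inputs, $Z_1,Z_2\sim\mathcal{CN}(0,1)$, $P>0$ and $0<a\le1$. We use the INR and the SIR as coordinates:

$$x=aP,\qquad y=1/a,\qquad P=xy.$$

The *weak interference regime* of [1] is $\frac{-1+\sqrt{1+4P}}{2P}<a\le1$. The left inequality means $Pa^2+a>1$, so the regime is

$$1\le y<1+x. \tag{1}$$

The *noisy interference regime* is $y\ge1+x$. The symmetric rate of a scheme is the largest rate which it gives to both users at once. Put $z=P/(1+x)$ and

$$T=1+2xy,\qquad G=(2+y)(1+x+xy),\qquad H=(1+x+y)^2 .$$

The two rates compared in [1] are the following.

- **The symmetric rate of the p2p scheme.** This scheme uses the best of IAN, TDMA and simultaneous decoding. The last gives at most $\frac12\log_2(1+P+aP)$, which does not exceed the TDMA rate. Hence

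$$C^{p2p}_{sym}=\max\Big\{\log_2(1+z),\ \tfrac12\log_2T\Big\}. \tag{2}$$

- **The symmetric rate of the ETW scheme** [3]. With the common messages decoded first,

$$C^{ETW}_{sym}=\begin{cases}\log_2(1+z),&x\le1,\\[2pt] \tfrac12\log_2\min\{G,H\}-1,&x>1.\end{cases} \tag{3}$$

The proofs in this section use only these formulas.

### B. Performance comparison of the two schemes

Since $T=1+2z(1+x)$, we have $T-(1+z)^2=z(2x-z)$. Therefore

$$\tfrac12\log_2T>\log_2(1+z)\iff y<2(1+x). \tag{4}$$

For completeness we begin with the noisy regime [1, Theorem 1], using the same factorization as [1].

**Theorem 1.** *In the noisy interference regime, $C^{ETW}_{sym}\le\log_2(1+z)\le C^{p2p}_{sym}$.*

*Proof.* Only the first inequality for $x>1$ needs proof. It follows from

$$2(1+z)-\sqrt H=\frac{(x-1)(y-1-x)}{1+x}\ge0. \qquad\blacksquare$$

We now turn to the weak regime. For $s\ge0$ define

$$x_s=s^2+3s+1,\qquad y_s=s+1,\qquad P_s=x_sy_s=1+s(s+2)^2 .$$

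All three increase from $1$ to $\infty$. At $(x_s,y_s)$ we have $1+x+xy=(s+1)^2(s+3)$ and $1+x+y=(s+1)(s+3)$, so $G=H=(s+1)^2(s+3)^2$.

Fix a margin $\delta\ge0$ and put $c=4^{1+\delta}\ge4$. At $(x_s,y_s)$, both $G-cT$ and $H-cT$ equal

$$q(s)=s^4-(2c-8)s^3-(8c-22)s^2-(8c-24)s-(3c-9). \tag{5}$$

The four brackets are nonnegative and the last is positive. Thus $q(0)<0$, and $q(s)/s^4$ increases strictly from $-\infty$ to $1$ on $s>0$. So $q$ has a unique positive root $\sigma=\sigma(\delta)$, and $q(s)$ has the sign of $s-\sigma$.

**Theorem 2.** *Let $\delta\ge0$. In the weak interference regime,*

$$C^{ETW}_{sym}\ge C^{p2p}_{sym}+\delta\quad\Longrightarrow\quad x\ge x_\sigma\ \text{ and }\ y\ge y_\sigma. \tag{6}$$

*Consequently, in this regime,*

$$C^{p2p}_{sym}>C^{ETW}_{sym}-\delta \tag{7}$$

*whenever $P\le P_\sigma$, except at the single channel $(x_\sigma,y_\sigma)$, where the two sides are equal. For every $P>P_\sigma$, (7) fails at some channel in the regime.*

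*Proof.* By (1) and (4), TDMA is strictly better than IAN. So the hypothesis of (6) forces $x>1$, and it says that

$$G\ge cT\quad\text{and}\quad H\ge cT\qquad\text{at }(x,y).$$

Since $x,y\ge1$, there is a largest $s\ge0$ with $x_s\le x$ and $y_s\le y$. At least one of these two inequalities is an equality.

1. Suppose $y_s=y$. The ratio
$$\frac GT=(2+y)\,\frac{1+(1+y)x}{1+2yx}$$
is nonincreasing in $x$, because $1+y\le2y$. Hence $G\ge cT$ also holds at $(x_s,y_s)$.

2. Suppose $x_s=x$. As a function of the second coordinate, $H-cT$ is a convex quadratic. Its value at $1+x$ is
$$4(1+x)^2-c(1+2x+2x^2)\le-4x^2<0 .$$
If it were negative at $y_s$ too, it would be negative at the point $y\in[y_s,1+x]$. Hence $H\ge cT$ also holds at $(x_s,y_s)$.

In either case $q(s)\ge0$. Thus $s\ge\sigma$, which proves (6).

If $xy\le P_\sigma=x_\sigma y_\sigma$, the conclusion of (6) is possible only at $(x_\sigma,y_\sigma)$. Finally, for $s>0$ the channel $(x_s,y_s)$ satisfies (1) and $x_s>1$. There $C^{ETW}_{sym}-C^{p2p}_{sym}-\delta$ has the sign of $q(s)$, which is zero for $s=\sigma$ and positive for $s>\sigma$. $\blacksquare$

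The statements for the practical SNR range follow by evaluating $q$ once for each margin.

**Corollary 1.** *In the weak interference regime, $C^{p2p}_{sym}>C^{ETW}_{sym}$ when SNR $\le20$ dB, and $C^{p2p}_{sym}>C^{ETW}_{sym}-0.5$ when SNR $\le30$ dB.*

*Proof.* For $\delta=0$, we have $q(s)=s^4-10s^2-8s-3$ and $q(7/2)=-55/16$. So $P_\sigma>P_{7/2}=106.875$.

For $\delta=\frac12$, we have $q(s)=s^4-8s^3-42s^2-40s-15$ and $q(11)=-1544$. So $P_\sigma>P_{11}=1860$. $\blacksquare$

It remains to check that our thresholds are those of [1]. They are defined there through $f(a)=Pa^3+a^2-a-1$ by

$$P'=\sup\{P\ge4: f(a_1)<0\},\qquad a_1=\frac{5P+2-\sqrt{17P^2+12P+4}}{4P},$$

$$P''=\sup\{P>100: f(a_2)<0\},\qquad a_2=\frac{13P+6-\sqrt{161P^2+148P+36}}{4P}.$$

**Corollary 2.** *$P'=P_{\sigma(0)}$ and $P''=P_{\sigma(1/2)}$.*

*Proof.* Take $c=4$ for $i=1$ and $c=8$ for $i=2$, and fix $P=P_s$ with $s>0$. Then $a_i$ is the smaller root of

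$$Q(a)=a(G-cT)=2Pa^2-\big((2c-3)P+c-2\big)a+1+P .$$

We have $Q(0)>0$ and $Q(1)=(3-c)(1+2P)<0$. So $0<a_i<1$, and on $(0,1]$ the function $Q$ is negative exactly to the right of $a_i$.

Write $a_i=1/y_r$ with $r>0$. Since $P_r=y_r^3+y_r^2-y_r$, we have $f(a_i)=a_i^3(P_s-P_r)$. Therefore

$$f(a_i)<0\iff \frac1{y_s}>a_i\iff Q\Big(\frac1{y_s}\Big)<0\iff q(s)<0\iff P<P_\sigma .$$

In both cases $P_\sigma>100$, so the supremum equals $P_\sigma$. $\blacksquare$

Thus Theorem 2 with $\delta=0$ and $\delta=\frac12$ gives Theorems 2 and 3 of [1], with the case of equality corrected. Numerically, $P'\approx109.4$ (20.4 dB) and $P''\approx2270$ (33.6 dB).

## III. $K$ user SISO Gaussian symmetric IC

Now let $Y_i=\sqrt PX_i+\sqrt{aP}\sum_{j\ne i}X_j+Z_i$ for $i=1,\dots,K$, with any $a,P>0$. We keep the notation $x=aP$ and $y=1/a$, and put $n=K-1$. By [4, Lemma 2], the symmetric rate of Gaussian p2p codes is

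$$\tilde C^{p2p}_{sym}=\max_{0\le m\le n}\ \min_{0\le l\le m}R_{m,l},\qquad R_{m,l}=\frac1{l+1}\log_2\Big(1+\frac{P+lx}{1+(n-m)x}\Big), \tag{8}$$

where $m$ is the number of decoded interferers. The next result [1, Theorem 5] says that it is optimal to decode none of them or all of them.

**Theorem 3.** *$\tilde C^{p2p}_{sym}=\max\big\{R_{0,0},\ \min\{R_{n,0},R_{n,n}\}\big\}$.*

*Proof.* Let $A=\min\{R_{n,0},R_{n,n}\}$. The function $(l+1)(R_{n,l}-A)$ is concave in $l$ and nonnegative at $l=0,n$, so it is nonnegative in between. Hence the term $m=n$ of (8) equals $A$, while the term $m=0$ equals $R_{0,0}$.

Let $B=\max\{R_{0,0},R_{n,n}\}$. The function

$$(m+1)(R_{m,m}-B)=\log_2\frac{1+P+nx}{1+(n-m)x}-(m+1)B$$

is convex in $m$ and nonpositive at $m=0,n$, so $R_{m,m}\le B$. Also $R_{m,0}\le R_{n,0}$. Hence every term of the maximum in (8) is at most $\min\{R_{n,0},B\}\le\max\{R_{0,0},A\}$. $\blacksquare$

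For $K=3$, the comparison in [1] is made between approximated symmetric rates, which are defined for $x>1$:

$$\hat C^{TDMA}_{sym}=\tfrac13\log_2(3P),\qquad \hat C^{ETW}_{sym}=\min\big\{\tfrac12\log_2U,\ \tfrac13\log_2V\big\},$$

$$U=\tfrac23(P-y)\Big(\frac1y+\frac13\Big),\qquad V=(P-y)\Big(1+\frac y3\Big)^2.$$

The following is proved in [1, Theorem 7] for $P<142389/2048\approx69.5$. The dividing point $y=9/4$ comes from that proof.

**Theorem 4.** *If $K=3$, $P\le70$ and $1/P<a<1$, then $\hat C^{ETW}_{sym}<\hat C^{TDMA}_{sym}$.*

*Proof.* If $y\le2$, then $V<\frac{25}9P<3P$. If $2<y\le\frac94$, then $V<\frac{49}{16}(P-2)<3P$. If $y>\frac94$, then $U<\frac{14}{27}(P-2)\le\frac{68}{135}P$, and so

$$U^3<70\Big(\frac{68}{135}\Big)^3P^2<(3P)^2. \qquad\blacksquare$$

## IV. Concluding remarks

In the coordinates INR and SIR, the two user theorem of [1] rests on one monotone ratio, one convex quadratic and the signs of the coefficients in (5). The proof also bounds the two coordinates separately. For example, (6) with $\delta=0$ shows that in the weak regime the ETW scheme matches TDMA only if the INR is at least $x_\sigma\approx24.1$ and the SIR is at least $y_\sigma\approx4.54$, however large the SNR is.

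These comparisons concern the fixed power split and decoding order behind (3). They do not extend to the full Han–Kobayashi scheme, since an optimized split already beats TDMA at 20 dB for some values of $a$ in the weak regime [5].
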